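\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Sampling Operators, Higher-Order Convexity and the Optimal Order
of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a linear operator can approximate if it uses $N$
function values and preserves convexity of all orders up to $k\ge3$ on the
whole of a compact interval. The least possible error on the Korovkin test
functions is bounded above and below by multiples of
$N^{-2}+N^{-1}\exp(-c\sqrt{N/k})$, with two absolute values of $c$.
Equivalently, the number of samples needed for a small error $\varepsilon$
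has exact order $\varepsilon^{-1/2}+k\log^2(1/(k\varepsilon))$, uniformly
in $k$. Thus the best order $N^{-2}$ available to positive operators
persists until $k$ has order $N/\log^2N$, and no further. The order $N^{-1}$
of the Bernstein operators can be improved if and only if $k=o(N)$. The
lower bound holds for arbitrary nodes and weights, and hence for neural
network operators of sampling type with any activation function. The upper
bound is attained by removing most of the nodes of a smoothed Bernstein
operator.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The neural network operators of Cardaliaguet and Euvrard \cite{CE} and of
Costarelli and Spigler \cite{CS} reconstruct a function linearly from
finitely many of its values. The classical model for such a process is the
Bernstein operator. It preserves convexity of every order, but its error has
order only $n^{-1}$. Berens and DeVore \cite{BD} proved that its second
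moment is minimal among operators into the polynomials of degree $n$ that
fix linear functions and preserve convexity of all orders; see also
Bustamante and Quesada \cite{BQ}. If only positivity is required, the
limiting order is $n^{-2}$, as shown by Korovkin \cite{K}.

Much is known when the order of convexity is fixed. Cottin, Gavrea, Gonska,
Kacs\'o and Zhou \cite{CGGKZ} studied shape preservation for a class of
integral operators introduced by Gavrea. Kopotun, Leviatan, Prymak and
Shevchuk \cite{KLPS} found operators of degree $n$ in this class that
preserve convexity of all orders up to $k$ and have second moments at most
$C(k)n^{-2}$. Discretely defined positive operators satisfying
DeVore--Gopengauz estimates were constructed by Gavrea, Gonska and Kacs\'o
\cite{GGK}. Sidorov \cite{S} obtained lower bounds of order $n^{-2}$ for
the approximation of derivatives by shape-preserving operators of rank $n$.
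These results do not describe the passage from $n^{-2}$ to $n^{-1}$ as $k$
grows.

Our question comes from a recent paper of Acu and Ra\c sa \cite{AR}. By
averaging a kernel $k$ times, they obtain neural network operators whose
first $k$ derivatives are nonnegative combinations of finite differences.
This holds on an interior interval, and they observe that the interval
shrinks as $k$ increases. We ask for the unavoidable cost of $k$ orders of
shape preservation, when the whole interval must be covered and the nodes
and weights may be chosen freely.

Let $E_{N,k}$ be the least error on $1,x,x^2$ of such an operator with $N$
nodes. We prove in Theorem~\ref{thm:main} that, for all $N\ge2$ and $k\ge3$,
\[
c\left(\frac1{N^2}+\frac1N e^{-C\sqrt{N/k}}\right)
\le E_{N,k}\le
C\left(\frac1{N^2}+\frac1N e^{-c\sqrt{N/k}}\right).
\]
Here and below, $c$ and $C$ are positive absolute constants that may change
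from one occurrence to the next. In particular, preserving the first
$cN/\log^2N$ orders of convexity costs only a constant factor more than
preserving positivity. The freedom to choose the nodes is essential, since
equidistant nodes limit the order to $N^{-1}$ already for $k=3$.

For the lower bound we estimate an eigenvalue of the operator from both
sides, using a rational function with poles at the nodes. For the upper
bound we smooth the Bernstein operator, filter its weights on dyadic blocks,
and apply a sparse positive quadrature. The resulting weights are not
translates of a single kernel. The smoothing operator is in the spirit of
the constructions of Gavrea and Lupa\c s described in \cite{KLPS}. The
filters come from recursive averaging over intervals of unequal lengths,
which is the classical construction of Denjoy--Carleman cutoff functions
\cite[Section~1.3]{H}.

\section{Shape-preserving sampling operators}\label{s2}

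Let $\Pi_m$ be the space of polynomials of degree at most $m$, and let
$e_m(x)=x^m$. A function $f\in C[-1,1]$ is \emph{$m$-monotone} if its
divided differences of order $m$ are nonnegative. For $m=0,1,2$ this means
nonnegative, nondecreasing and convex, respectively. For $m\ge2$, such a
function belongs to $C^{m-2}(-1,1)$.

For $N\ge2$ and $k\ge3$, let $\mathcal L_{N,k}$ consist of the operators
\[
(Lf)(x)=\sum_j f(x_j)\Phi_j(x),\qquad \Phi_j\in C[-1,1],
\]
with at most $N$ distinct nodes $x_j\in[-1,1]$, that preserve
$m$-monotonicity on $[-1,1]$ for each $m=0,\ldots,k$. Set
\[
E(L):=\max_{i=0,1,2}\|Le_i-e_i\|_\infty,\qquad
E_{N,k}:=\inf_{L\in\mathcal L_{N,k}}E(L).
\]
By positivity and Taylor's formula, $E(L)$ is comparable to the worst error
on the unit ball of $C^2[-1,1]$.

If $m<k$ and $p\in\Pi_m$, then $\pm p$ are $(m+1)$-monotone. Hence
\begin{equation}\label{eq:inv}
L\Pi_m\subset\Pi_m,\qquad 0\le m<k.
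\end{equation}
Each $\Phi_j$ is the image of a polynomial, and a polynomial is a difference
of two $k$-monotone functions. Therefore $\Phi_j\in C^{k-2}(-1,1)$.

\begin{prop}\label{prop:basic}
Let $L\in\mathcal L_{N,k}$. Then $E(L)\ge cN^{-2}$. If $0<h\le1$ and
$(1-h,1)$ contains no node, then $E(L)\ge h/16$.
\end{prop}

\begin{proof}
Some $x\in[-1,1]$ has distance at least $1/(N+1)$ from all nodes. Then
\[
\frac{1-E(L)}{(N+1)^2}\le L\bigl((\cdot-x)^2\bigr)(x)\le4E(L),
\]
which gives the first assertion.

Next, let $p(u)=(1-u)(1-h-u)$. At the nodes, $p$ agrees with the
nonincreasing function $\max(p,0)$. Thus $(Lp)'(1)\le0$, whereas $p'(1)=h$.
Since $Lp-p\in\Pi_2$ has norm at most $4E(L)$, Markov's inequality gives
$h\le16E(L)$.
\end{proof}

\begin{remark}
On the grid $j/n$, $|j|\le n$, used in \cite{AR}, no choice of weights
preserves the orders $0,1,2,3$ on all of $[-1,1]$ with error below
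$1/(16n)$.
\end{remark}

\section{An eigenvalue and the lower bound}\label{s3}

In this section we transfer $L\in\mathcal L_{N,k}$ affinely to $[0,1]$. Its
errors on $e_0,e_1,e_2$ remain at most $\varepsilon:=E(L)$. In the two
lemmas we assume $\varepsilon\le1$ and $k\ge6$, and we put $m:=k-2$.

For $0<x<1$, the functional $f\mapsto(Lf)^{(m)}(x)$ vanishes on $\Pi_{m-1}$
and is nonnegative when $f^{(m)}\ge0$. Hence there is a positive measure
$\nu_x$ with
\begin{equation}\label{eq:nu}
(Lf)^{(m)}(x)=\int_{[0,1]}f^{(m)}\,d\nu_x,\qquad f\in C^m[0,1].
\end{equation}
By \eqref{eq:inv}, its mass $\lambda:=(Le_m)^{(m)}/m!$ does not depend on
$x$. It is an eigenvalue of $L$ on $\Pi_m$.

\begin{lemma}\label{lem:large}
Either $\varepsilon\ge c/m$, or $\lambda\ge cm^{-1}e^{-Cm^2\varepsilon}$.
\end{lemma}

\begin{proof}
Let $f(u)=(2u-1)_+^m$ and $g=Lf$. Both $f$ and $2^me_m-f$ are $m$-monotone,
so $0\le g^{(m)}\le2^mm!\lambda$ on $(0,1)$. In particular,
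$g\in C^{m-1}[0,1]$. Moreover, $g^{(j)}\ge0$ for $j<m$, and
$g(1)\le1+\varepsilon$.

Choose $p\in\Pi_2$ such that $p(0)=0$ and $p'$ is the tangent to $f'$ at
$1$. Its coefficients are $O(m^2)$, and $f-p$ is nondecreasing. Since
$Lp-p\in\Pi_2$,
\[
g'(1)\ge(Lp)'(1)\ge2m-Cm^2\varepsilon.
\]
Let $0<\delta<1$ and $a=(1-\delta)/2$. Comparing the Taylor expansions of
$g'(1)$ and $g(1)$ about $a$, whose terms are nonnegative, we obtain
\[
g'(1)\le\frac{m\,g(1)}{1-a}+2^mm!\lambda\frac{(1-a)^{m-1}}{(m-1)!}
\le2m\,\frac{1+\varepsilon}{1+\delta}+2m\lambda(1+\delta)^{m-1}.
\]
Hence $\lambda e^{m\delta}\ge\delta/2-C'm\varepsilon$ for an absolute
constant $C'$. If $2C'm\varepsilon+2/m\ge1$, the first alternative holds.
Otherwise, take this number as $\delta$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $0<x\le\frac12$ and $0<\rho\le\frac12$. If $(x-\rho x,x+\rho x)$
contains at most $m/2$ nodes, then
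\[
\lambda\le6(m+1)\exp\bigl(-mx\,e^{-512\pi/\rho}\bigr).
\]
\end{lemma}

\begin{proof}
Write $z=x+x/w$. Applying \eqref{eq:nu} to $f(u)=1/(z-u)$ gives
\begin{equation}\label{eq:H}
H(w):=\int\Bigl(1-w\,\frac{u-x}{x}\Bigr)^{-m-1}d\nu_x(u)
=\frac{(z-x)^{m+1}}{m!}\sum_j\frac{\Phi_j^{(m)}(x)}{z-x_j}.
\end{equation}
Note that $H(0)=\lambda$.

We first bound $H$ on a strip. Take $z=1+(1-x)/m$, for which $w\ge x/2$.
Then $g=Lf$ is $j$-monotone for every $j\le m+1$, and Taylor's formula
yields
\[
\frac{(1-x)^m}{m!}\,g^{(m)}(x)\le g(1)\le\frac{2m}{1-x}.
\]
Thus $H(w)\le2m(1+1/m)^{m+1}\le6(m+1)$. The symmetric argument at $0$ gives
the same bound for $z=-x/m$, for which $w\le-\frac12$. Between these two
real values of $w$, the function $H$ is convex, and
$|H(w)|\le H(\operatorname{Re}w)$. Consequently, $H$ is holomorphic on
\[
\Sigma:=\{-\tfrac12\le\operatorname{Re}w\le\tfrac x2\},
\]
and $|H|\le6(m+1)$ there.

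Next put $\zeta=1/(\rho w)=(z-x)/(\rho x)$. Let $\zeta_1,\ldots,\zeta_p$,
$p\le m/2$, be the points of $(-1,1)$ corresponding to nodes. By the second
expression in \eqref{eq:H},
\[
H(w)\,\zeta^{-m-1}(1-\zeta^2)^{m+1}\prod_{j=1}^p(\zeta-\zeta_j)
\]
is holomorphic for $|\zeta|\le1$. By the first,
$|H(w)|\le\lambda|\zeta/\operatorname{Im}\zeta|^{m+1}$. Since
$|1-\zeta^2|=2|\operatorname{Im}\zeta|$ on the unit circle, the displayed
function is bounded by $\lambda2^{m+1+p}$ in the disc. For
$|\zeta|\le1/256$ and $|\operatorname{Im}\zeta|\ge|\zeta|/2$, it follows
that
\[
|H(w)|\le\lambda\Bigl(\frac{8|\zeta|}3\Bigr)^{m+1}
\Bigl(\frac4{|\zeta|}\Bigr)^{(m+1)/2}\le\lambda3^{-m-1}\le6(m+1)e^{-m}.
\]
This applies to $w\in\Sigma$ with $|\operatorname{Im}w|=y:=256/\rho$.

The width of $\Sigma$ is $a=(1+x)/2$. The maximum principle on the rectangle
$\Sigma\cap\{|\operatorname{Im}w|\le y\}$ now gives
\[
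\log\frac{|H(w)|}{6(m+1)}\le
-m\sin\frac{\pi(x/2-\operatorname{Re}w)}a\cdot
\frac{\cosh(\pi\operatorname{Im}w/a)}{\cosh(\pi y/a)},
\]
because the right-hand side is harmonic. At $w=0$ it is at most
$-mxe^{-2\pi y}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $N\ge2$ and $k\ge3$, we have $E_{N,k}\ge cN^{-1}e^{-C\sqrt{N/k}}$.
\end{theorem}

\begin{proof}
Since $E_{N,k}$ is nondecreasing in $k$, and Proposition~\ref{prop:basic}
covers bounded $N$, we may assume $k\le N$ and $\varepsilon\le1$.

Suppose that $k\ge6$, and let $d=\lceil\sqrt{2N/m}\,\rceil$. One of the
$d^2$ disjoint intervals
\[
\bigl(\tfrac12e^{-(i+1)/d},\tfrac12e^{-i/d}\bigr),\qquad0\le i<d^2,
\]
contains at most $m/2$ nodes. Lemma~\ref{lem:small} applies to it with
$x\ge\frac12e^{-d}$ and $\rho=\tanh\frac1{2d}\ge\frac1{4d}$. Hence
\[
\lambda\le6(m+1)e^{-m\gamma},\qquad\gamma:=e^{-C'\sqrt{N/k}},
\]
with an absolute constant $C'$. In both cases of Lemma~\ref{lem:large} we
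obtain
\[
k\varepsilon\ge c\gamma-Ck^{-1}\log k.
\]
Thus there is an absolute $k_0\ge6$ such that $\varepsilon\ge c\gamma/N$
whenever $k\ge k_0$ and $\gamma\ge k^{-1/2}$.

In all remaining cases, $\gamma^2\le k_0/k$. Since
$e^{-2\sqrt{N/k}}\le k/N$, we then have
$N^{-1}\gamma^2e^{-2\sqrt{N/k}}\le k_0N^{-2}$, and
Proposition~\ref{prop:basic} completes the proof.
\end{proof}

\section{Kernels and a smoothed Bernstein operator}\label{s4}

We return to $[-1,1]$. Let $n\ge3$ and $b=1+1/n$. For $x,u\in[-1,1]$, set
\[
X:=b-xu,\qquad R:=\sqrt{X^2-(1-x^2)(1-u^2)},\qquad Z:=\frac{1-u^2}{X+R}.
\]
The identities
\[
R^2=(u-bx)^2+(b^2-1)(1-x^2)=(x-bu)^2+(b^2-1)(1-u^2)
\]
show that $0<R\le X$, $|\partial_uR|\le1$ and $R^2\ge(1-u^2)/n$. Also,
$Z$ is a root of $(1-x^2)Z^2-2XZ+1-u^2=0$. Implicit differentiation gives
\begin{equation}\label{eq:Z}
\partial_bZ=-Z/R,\qquad\partial_xZ+Z\,\partial_uZ=0.
\end{equation}
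For $m\ge0$, define the nonnegative kernels
\[
K_m(x,u):=\partial_b^2\,\frac{Z^{m-1}}R
=Z^{m-1}\,\frac{3X^2+3(m-1)XR+m(m-2)R^2}{R^5}.
\]
In particular, $K_0=3(1-x^2)XR^{-5}$. With
$\alpha(x):=(b-x)^{-2}-(b+1)^{-2}$ and $\kappa:=1/\alpha(1)$, put
\[
(Sf)(x):=\kappa\Bigl[\alpha(x)f(1)+\alpha(-x)f(-1)
+\int_{-1}^1K_0(x,u)f(u)\,du\Bigr].
\]

\begin{prop}\label{prop:S}
The operator $S$ fixes $e_0$ and $e_1$, and $S(e_0-e_2)=(e_0-e_2)/b$. For
$m\ge1$ and $f\in C^m[-1,1]$,
\begin{equation}\label{eq:S}
(Sf)^{(m)}(x)=\kappa\int_{-1}^1K_m(x,u)f^{(m)}(u)\,du.
\end{equation}
\end{prop}

\begin{proof}
Multiply the second identity in \eqref{eq:Z} by $Z^{m-2}$ and differentiate
three times in $b$. This gives $\partial_xK_m=-\partial_uK_{m+1}$. Since
$K_1(x,\pm1)=\alpha'(\pm x)$ and $K_m(x,\pm1)=0$ for $m\ge2$, integration by
parts proves \eqref{eq:S} by induction. Furthermore,
\[
\int_{-1}^1\frac{du}R=\log\frac{b+1}{b-1},\qquad
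\int_{-1}^1\frac{u\,du}R=bx\log\frac{b+1}{b-1}-2x.
\]
Two differentiations in $b$ yield $\kappa\int K_1\,du=1$ and
$\kappa\int uK_1\,du=x/b$. As $(Sf)(\pm1)=f(\pm1)$, the remaining assertions
follow.
\end{proof}

\begin{lemma}\label{lem:K}
Let $\xi(u)=\log\frac{1+u}{1-u}$. If $x,u,v\in(-1,1)$ and
$d=|\xi(u)-\xi(v)|$, then
\[
\Bigl|\log\frac{K_m(x,u)}{K_m(x,v)}\Bigr|
\le C(m+1)d+5\log\bigl(1+d\sqrt{n(1-v^2)}\bigr).
\]
\end{lemma}

\begin{proof}
We have $du/d\xi=(1-u^2)/2\le X$. Hence the logarithmic derivatives of
$1-u^2$, $X$ and $Z$ with respect to $\xi$ are bounded by $1$, $1$ and $3$.
For $m\ge1$, the quadratic numerator in $K_m$ is at least $X(X+mR)$, and its
$u$-derivative is bounded by $Cm(X+mR)$. Thus
$|\partial_\xi\log(R^5K_m)|\le C(m+1)$, and this also holds for $m=0$.

Moreover, $|u-v|\le(1-v^2)de^d$, and both $R(x,u)$ and $R(x,v)$ are at least
$e^{-d/2}\sqrt{(1-v^2)/n}$. Since $|\partial_uR|\le1$,
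\[
\Bigl|\log\frac{R(x,u)}{R(x,v)}\Bigr|
\le\tfrac32d+\log\bigl(1+d\sqrt{n(1-v^2)}\bigr).\qedhere
\]
\end{proof}

For sequences we use the pairing $\langle F,G\rangle=\sum_jF(j)G(j)$ and the
differences
\[
\nabla F(j):=F(j)-F(j-1),\qquad\Delta G(j):=G(j)-G(j+1).
\]
The sign is chosen so that $\Delta$ is the adjoint of $\nabla$. Given $f$,
write $F(j):=f(-1+2j/n)$. The Bernstein operator is
\[
B_nf=\sum_{j=0}^nF(j)p_{n,j},\qquad
p_{n,j}(u)=2^{-n}\binom nj(1+u)^j(1-u)^{n-j}.
\]
The operator $T_n:=SB_n$ fixes $e_0$ and $e_1$, and
\begin{equation}\label{eq:T}
T_ne_2=e_2+\frac2{n+1}(e_0-e_2).
\end{equation}
Write $(T_nf)(x)=\langle F,w_x\rangle$, where $w_x(j):=(Sp_{n,j})(x)\ge0$.
Put
\[
G_{m,x}(s):=\frac{\kappa\,n!}{2^m(n-m)!}
\int_{-1}^1K_m(x,u)p_{n-m,s-m}(u)\,du.
\]
By \eqref{eq:S}, for $1\le m\le n$,
\begin{equation}\label{eq:Tder}
(T_nf)^{(m)}(x)=\sum_{s=m}^nG_{m,x}(s)\nabla^mF(s).
\end{equation}
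Consequently,
\begin{equation}\label{eq:w}
\partial_x^mw_x(j)=\Delta^mG_{m,x}(j),\qquad m<j<n-m.
\end{equation}
By the definition of $S$, this identity also holds for $m=0$.

\section{Dyadic blocks, sigmoidal functions and quadrature}\label{s5}

Fix $3\le k\le n$ and set $\ell:=\log(en/k)$. We use a small constant
$\theta\in(0,1)$ and a large constant $A$. First $\theta$ is chosen and then
$A$, both independently of $n$ and $k$. Until they are fixed in
Proposition~\ref{prop:local}, the constants denoted by $C$, $C_0$, $C_1$
depend on neither of them. Assume that $n\ge4A^3k\ell$.

Let $t_i=2^{i-1}n$ for $i\le0$, and $t_i=n-t_{-i}$ for $i>0$. Let $J$ be the
largest integer with $t_{-J}\ge A^3k\ell$, so that $1\le J\le2\ell$. The
intervals $[t_i,t_{i+1})$, $-J\le i<J$, are called \emph{cells}. The first
and last are \emph{outer} cells, and the others are \emph{inner} cells. The
intervals
\[
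I_i:=[t_{i-1},t_{i+1}),\qquad|i|<J,
\]
are called \emph{blocks}. An inner cell lies in two blocks, and an outer
cell lies in one. Sums over intervals run over their integer points.

Let $I$ be a block of length $Y$. Its distance from $\{0,n\}$ lies between
$Y/3$ and $Y/2$, and each of its cells has length at least $Y/3$. We attach
to $I$ the parameters
\[
M:=A(\sqrt Y+k\ell),\qquad h:=\frac YM,\qquad
q:=\Bigl\lceil\frac{k^2}Y\Bigr\rceil+1,\qquad D:=\lfloor\theta M\rfloor.
\]
Since $Y\ge A^3k\ell$, for large $A$ we have
\begin{equation}\label{eq:par}
\frac1{Ah}=\frac1{\sqrt Y}+\frac{k\ell}Y,\qquad h\ge\frac{\sqrt A}2,
\qquad2\le q\le k+1,\qquad D\ge2k+2.
\end{equation}

\begin{lemma}\label{lem:G}
There is an absolute constant $C_0\ge2$ with the following property. Put
$W(t):=(1+|t|/h)^5e^{C_0k|t|/Y}$. If $G=G_{m,x}$, where $0\le m\le k$ and
$|x|<1$, then for integers $s,j\in I$,
\begin{align}
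G(j)&\le C^qW(j-s)G(s),\label{eq:G1}\\
|\Delta^aG(s)|&\le\Bigl(\frac C{Ah}\Bigr)^aG(s),
\qquad0\le a\le q.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
Let $I^+$ be the set of real points within distance $Y/10$ of $I$. For
$z\in I^+$, let $\mathbb E_z$ denote expectation when $(1+u)/2$ has the beta
distribution with parameters $z_1=z-m+1$ and $z_2=n-z+1$. After a constant
factor is dropped,
\[
G(z)=\mathbb E_zK_m(x,u).
\]
The beta integral extends $G$ holomorphically to $\operatorname{Re}z\in I^+$.

For $z\in I^+$ we have $Y/5\le\min(z_1,z_2)\le2Y$ and
$\max(z_1,z_2)\ge n/4$. Also,
\[
\mathbb E_ze^{t\xi}
=\frac{\Gamma(z_1+t)\Gamma(z_2-t)}{\Gamma(z_1)\Gamma(z_2)}.
\]
Put $\xi_z=\mathbb E_z\xi$ and $u_z=\tanh(\xi_z/2)$. For $y\ge1$,
$(\log\Gamma)'(y)=\log y+O(1)$ and $0<(\log\Gamma)''(y)\le2/y$. Hence, for
$0\le t\le Y/10$,
\[
|\xi_z-\xi_{z'}|\le\frac{C|z-z'|}Y,\qquad n(1-u_z^2)\le CY,\qquad
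\mathbb E_ze^{t|\xi-\xi_z|}\le2e^{Ct^2/Y}.
\]
By Lemma~\ref{lem:K}, $|\log(K_m(x,u)/K_m(x,u_z))|\le t|\xi-\xi_z|$ with
$t=C(k+\sqrt Y)\le Y/10$. Since $t^2/Y\le Cq$, we obtain
\[
C^{-q}K_m(x,u_z)\le G(z)\le C^qK_m(x,u_z),
\]
where the lower bound uses Jensen's inequality. A second application of
Lemma~\ref{lem:K} gives
\begin{equation}\label{eq:G3}
G(z)\le C^qe^{C_0k|z-s|/Y}\Bigl(1+\frac{|z-s|}{\sqrt Y}\Bigr)^5G(s),
\qquad z\in I^+.
\end{equation}
As $h\le\sqrt Y$, this proves \eqref{eq:G1}.

Let $\rho=\sqrt{qY}$ and $\beta=\rho/Y=q/\rho$. Then
$\beta\le2/(Ah)\le1/10$, and \eqref{eq:G3} gives $G(s\pm\rho)\le C^qG(s)$.
By H\"older's inequality, $\log(G(z)\Gamma(z_1)\Gamma(z_2))$ is convex on
$I^+$. Hence so is $\log G(z)+C(z-s)^2/Y$, and therefore
\begin{equation}\label{eq:G4}
|G(z)|\le e^{C\beta|z-s|}G(s),\qquad|z-s|\le\rho,
\end{equation}
for real $z$. The product formula
\[
\Bigl|\frac{\Gamma(y)}{\Gamma(y+it)}\Bigr|^2
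=\prod_{j\ge0}\Bigl(1+\frac{t^2}{(y+j)^2}\Bigr)
\]
shows that $|G(z)|\le e^{C(\operatorname{Im}z)^2/Y}G(\operatorname{Re}z)$.
Thus \eqref{eq:G4} holds for complex $z$ as well. For $1\le a\le q$,
Cauchy's estimate with radius $a/(2\beta)$ gives
$|G^{(a)}|\le(C\beta)^aG(s)$ on $[s,s+a]$. This proves \eqref{eq:G2}.
\end{proof}

We next construct the sigmoidal functions.

\begin{lemma}\label{lem:sigma}
For each integer $D\ge1$ there is a nondecreasing function $\sigma_D$, equal
to $0$ on $(-\infty,-\frac12]$, such that $\sigma_D-\frac12$ is odd and
\[
\|\sigma_D^{(j)}\|_\infty\le(C\Lambda)^j,\qquad0\le j\le p,
\]
in each of the following cases:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $p=\Lambda=14$;
\item $1\le p\le2C_0k$ and $\Lambda=\ell(p+k^2/n)$;
\item $p=\Lambda=D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Average the Heaviside function successively over centered intervals. Use
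$14$ intervals of length $1/42$, then $D$ intervals of length $1/(3D)$, and
finally intervals of lengths
\[
\frac c{\ell(j+k^2/n)},\qquad1\le j\le2C_0k.
\]
The last group has total length at most $c\ell^{-1}\log(1+2C_0n/k)$, which
is at most $1/3$ for a suitable $c$. The averages commute, and an average of
length $a$ followed by differentiation has norm at most $2/a$ on $L^\infty$.
Each estimate follows by placing the derivatives on the appropriate group.
\end{proof}

For $-J\le i<J$, let $s_i$ be $\sigma_1$ rescaled so that $[-\frac12,\frac12]$
corresponds to the middle third of $[t_i,t_{i+1})$. Set
$\chi_i:=s_{i-1}-s_i$ for $|i|<J$. Then $\sum_i\chi_i=1$ on the inner cells.
The function $\chi=\chi_i$ belonging to $I=I_i$ vanishes within distance
$Y/9$ of the complement of $I$. By case (ii), since $k^2/n\le q$,
\begin{equation}\label{eq:chi}
\|\Delta^p\chi\|_\infty\le\Bigl(\frac{C\ell(p+q)}Y\Bigr)^p,
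\qquad0\le p\le4k.
\end{equation}

The even function
$\tau(\omega):=\sigma_D(\omega+\frac32)-\sigma_D(\omega-\frac32)$ equals $1$
on $[-1,1]$ and vanishes outside $[-2,2]$. With the convention
$g(t)=\frac1{2\pi}\int_{-\pi}^\pi\widehat g(\omega)e^{it\omega}\,d\omega$,
define real sequences $\varphi_a$ and $\psi_a$, $a\ge0$, by
\[
\widehat\varphi_a(\omega)=\tau(h\omega)(1-e^{i\omega})^a,\qquad
\widehat\psi_a(\omega)=\frac{\tau(h\omega)-1}{(1-e^{i\omega})^a}.
\]
They decay as $O(|t|^{-D})$. Moreover, $\Delta\varphi_a=\varphi_{a+1}$,
$\Delta\psi_{a+1}=\psi_a$ and $\psi_0*g=\varphi_0*g-g$.

\begin{lemma}\label{lem:filter}
Put $\|g\|_W:=\sum_{|t|\le Y}|g(t)|W(t)$. Then
\begin{equation}\label{eq:f1}
\|\varphi_a\|_W\le C^{a+q}h^{-a}\quad(a\ge0),\qquad
\|\psi_a\|_W\le C^{a+q}h^a\quad(a\ge2),
\end{equation}
and
\begin{equation}\label{eq:f2}
|\varphi_a(t)|\le C^{a+1}h^{-a}\Bigl(\frac Y{20|t|}\Bigr)^D,\qquad t\ne0.
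\end{equation}
\end{lemma}

\begin{proof}
By Cauchy's estimate, the $j$-th derivative of $(1-e^{i\omega})^a$ is
bounded by $j!h^j(C/h)^a$ for $|\omega|\le2/h$. That of
$(1-e^{i\omega})^{-a}$ is bounded by $j!(C/|\omega|)^{a+j}$ for
$0<|\omega|\le\pi$.

Let $g$ be $h^a\varphi_a$, or $h^{-a}\psi_a$ with $a\ge2$. In each case of
Lemma~\ref{lem:sigma} we have $p\le\Lambda$. Leibniz's rule and $p$
integrations by parts therefore give
\begin{equation}\label{eq:f3}
|g(t)|\le\frac{C^{a+1}}h
\min\Bigl\{1,\Bigl(\frac{C\Lambda h}{|t|}\Bigr)^p\Bigr\}.
\end{equation}
In case (i), the minimum is at most $C(1+|t|/h)^{-14}$. For $|t|\le Y$, let
$p=\lfloor2C_0k|t|/Y\rfloor$. If $p\ge1$, case (ii) and \eqref{eq:par} bound
the minimum by
\[
e^q\Bigl(\frac{C\ell ph}{|t|}\Bigr)^p\le e^q\Bigl(\frac CA\Bigr)^p
\le e^{q-p}.
\]
For $p=0$, the bound $e^{q-p}$ is trivial. The geometric mean of these two
estimates yields $|g(t)|W(t)\le C^{a+q}h^{-1}(1+|t|/h)^{-2}$, and
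\eqref{eq:f1} follows. Finally, $Dh\le\theta Y$, so case (iii) of
\eqref{eq:f3} gives \eqref{eq:f2} for small $\theta$.
\end{proof}

The next lemma selects the nodes to be retained.

\begin{lemma}\label{lem:mu}
There are weights $\mu(j)\ge0$ on the integer points of the cells, equal to
$1$ on the outer cells, of which at most $CA^3(\sqrt n+k\ell^2)$ are
nonzero, with the following properties. For every block $I$,
\[
\sum_I\mu Q=\sum_IQ,\qquad Q\in\Pi_{2k}.
\]
If $P_0:=(\mu-1)\mathbf1_I$ and $P_{a+1}(j):=\sum_{v\ge j}P_a(v)$, then for
$1\le a\le D$,
\begin{equation}\label{eq:P}
|P_a|\le(\theta h)^a,\qquad P_a(j)=0\ \text{ unless }\ j,\,j-a\in I.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be an inner cell. Put $\nu=\lceil\sqrt A\,M'\rceil$, where $M'$
is the larger value of $M$ for the two blocks containing $\Omega$. By
Carath\'eodory's theorem, there are nonnegative weights $\mu$ on at most
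$2\nu+1$ integers of $\Omega$ such that $\sum_\Omega\mu Q=\sum_\Omega Q$ for
$Q\in\Pi_{2\nu}$. The sum of $M$ over all blocks is at most
$CA(\sqrt n+k\ell^2)$, and the outer cells have length at most $2A^3k\ell$.
This gives the stated count.

Suppose that $g\ge-1$ is supported in $\Omega$ and orthogonal to $\Pi_\nu$.
We claim that
\begin{equation}\label{eq:cms}
\Bigl|\sum_{v\ge j}g(v)\Bigr|\le C\Bigl(1+\frac{|\Omega|}\nu\Bigr).
\end{equation}
We may assume that $j\in\Omega$ and that $\Omega$ contains more than $\nu+1$
integers, since otherwise the sum vanishes. We use the
Chebyshev--Markov--Stieltjes inequalities \cite[Chapter~2, \S5]{A} in the
following form. If two positive measures have the same moments up to order
$2d+2$, then their masses on $[j,\infty)$ differ by at most the integral of
$p^2$, for any real $p\in\Pi_d$ with $p(j)=1$. Apply this to the weights $1$
and $1+g$ on $\Omega$, with odd $d\in[\nu/8,\nu/4]$ and
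\[
p(v)=\frac{\sin(d\arcsin t)}{dt},\qquad t=\frac{v-j}{|\Omega|}.
\]
Since $|p(v)|\le\min\{1,1/(d|t|)\}$, the claim follows.

For either block containing $\Omega$, the right-hand side of \eqref{eq:cms}
is at most $Ch/\sqrt A\le\theta h$. Now form the repeated sums of
$(\mu-1)\mathbf1_\Omega$. By summation by parts, the $a$-th sum, for
$a\le\nu$, is orthogonal to $\Pi_{2\nu-a}$ and vanishes unless
$j,j-a\in\Omega$. Apply \eqref{eq:cms} first to $(\mu-1)\mathbf1_\Omega$ and
then to each sum divided by its maximum modulus. The $a$-th sum is thereby
bounded by $(\theta h)^a$. Since $D\le\nu$ and the two cells of a block give
disjointly supported contributions, \eqref{eq:P} follows.
\end{proof}

\section{Sampling operators with few nodes}\label{s6}

We keep the notation of Section~\ref{s5}. For a block $I$ and a sequence
$w$, set
\[
V:=\varphi_0*(\chi w),\qquad
\mathcal R_Iw:=\mu\mathbf1_I\,(V-\Theta)-\chi w,
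\]
where $\Theta\in\Pi_{k-1}$ is chosen so that $\mathcal R_Iw$ is orthogonal
to $\Pi_{k-1}$. By Lemma~\ref{lem:mu}, $\Theta$ exists and is unique. The
map $\mathcal R_I$ is linear, and $\mathcal R_Iw$ is supported in $I$.

For $m\ge1$, let
\[
Q_s(j):=\binom{j-s+m-1}{m-1},\qquad F_s:=Q_s\mathbf1_{[s,\infty)}.
\]
Then $Q_s\in\Pi_{m-1}$, and $\nabla^mF_s$ is the unit sequence at $s$.

\begin{prop}\label{prop:local}
The constants $\theta$ and $A$ can be fixed so that the following holds. Let
$|x|<1$, $0\le m\le k$, $w=\partial_x^mw_x$ and $G=G_{m,x}$. For every block
$I$ and every integer $s\in I$,
\begin{align*}
|(V-\Theta-\chi w)(s)|&\le\tfrac12G(s)&&\text{if }m=0,\\
|\langle F_s,\mathcal R_Iw\rangle|&\le\tfrac12G(s)&&\text{if }m\ge1.
\end{align*}
\end{prop}

\begin{proof}
We first estimate the effect of the filter. By \eqref{eq:w},
$\chi w=\chi\Delta^mG$. Iterating the identity
$\chi\Delta g=\Delta(\chi(\cdot-1)g)-(\Delta\chi)(\cdot-1)g$, we find
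\[
\chi w=\sum_{r=0}^m\Delta^{m-r}H_r,\qquad
H_r:=(-1)^r\binom mr(\Delta^r\chi)(\cdot-m)\,G.
\]
The sequences $H_r$ and $\Delta^qH_r$ vanish within distance $Y/10$ of the
complement of $I$. For $0\le i\le q$, \eqref{eq:chi} and \eqref{eq:par} give
\begin{equation}\label{eq:chi2}
\binom mr\|\Delta^{r+i}\chi\|_\infty
\le\frac{(r+2q)^r}{r!}\Bigl(\frac{Ck\ell}Y\Bigr)^{r+i}
\le e^{2q}\Bigl(\frac C{Ah}\Bigr)^{r+i}.
\end{equation}
We apply the discrete Leibniz rule with all shifts placed on $\chi$.
Lemma~\ref{lem:G} then yields
\begin{equation}\label{eq:Hr}
|\Delta^pH_r(j)|\le C^q\Bigl(\frac C{Ah}\Bigr)^{r+p}W(j-s)G(s),
\qquad p\in\{0,q\}.
\end{equation}

Define $U:=\sum_r\psi_{r+q}*\Delta^qH_r$. Then
\begin{equation}\label{eq:U0}
V-\chi w=\psi_0*(\chi w)=\Delta^mU.
\end{equation}
For $0\le a\le q-2$, we have $\Delta^aU=\sum_r\psi_{r+q-a}*\Delta^qH_r$. By
\eqref{eq:f1} and \eqref{eq:Hr},
\begin{equation}\label{eq:U}
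|\Delta^aU(s)|\le h^{-a}G(s)\sum_{r\ge0}\Bigl(\frac CA\Bigr)^{r+q}
\le\frac CA\,h^{-a}G(s).
\end{equation}

We claim that there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:V}
|\Delta^{a-m}V(s)|\le2(C_1/h)^aG(s),\qquad a\ge m,\quad s\in I.
\end{equation}
If $a\le q-2$, write $\Delta^{a-m}V=\Delta^aU+\Delta^{a-m}(\chi\Delta^mG)$.
The first term is covered by \eqref{eq:U}. The second is at most
$(C/(Ah))^aG(s)$, by \eqref{eq:chi} and \eqref{eq:G2}. If $a\ge q-1$, use
$\Delta^{a-m}V=\sum_r\varphi_{a-r}*H_r$. Then \eqref{eq:f1} and
\eqref{eq:Hr} give the bound $C^{a+q}h^{-a}G(s)$, and $q\le2a$. This proves
\eqref{eq:V}. We now fix $\theta$ so that \eqref{eq:f2} holds and
$4C_1\theta\le\frac19$.

Next we estimate the remainders and the polynomial $\Theta$. By
\eqref{eq:U0},
\begin{equation}\label{eq:split}
\mathcal R_Iw=\Delta^mU+P_0V-\mathbf1_{\mathbb Z\setminus I}V
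-\mu\mathbf1_I\Theta.
\end{equation}
For $Q\in\Pi_{k-1}$, let $\|Q\|$ be its supremum norm on the real interval
$I$. Lagrange interpolation at $k$ equidistant integers of $I$, spaced at
least $Y/(2k)$ apart, shows that
\begin{equation}\label{eq:Q}
|Q(z)|\le C^k\Bigl(1+\frac{\operatorname{dist}(z,I)}Y\Bigr)^k
\max_{I\cap\mathbb Z}|Q|,\qquad z\in\mathbb C.
\end{equation}
By Cauchy's estimate, $\|Q^{(i)}\|\le C^k(k/Y)^i\|Q\|\le C^kh^{-i}\|Q\|$.
Put $G^*=\max_{I\cap\mathbb Z}G$. Leibniz's rule, \eqref{eq:P} and
\eqref{eq:V} give
\[
\sum_j|P_D\nabla^D(QV)|\le C^kY(2C_1\theta)^Dh^{-m}G^*\|Q\|.
\]
Outside $I$, we use $V=\sum_r\varphi_{m-r}*H_r$ together with
\eqref{eq:f2}, \eqref{eq:chi2} and \eqref{eq:Q}:
\[
\sum_{j\notin I}|QV|\le C^kYh^{-m}G^*\|Q\|
\sum_{|t|\ge Y/10}2^{-D}\Bigl(\frac Y{10|t|}\Bigr)^{D-k}.
\]
With $\eta:=Y^22^{-D}h^{-m}G^*$, we therefore have
\begin{equation}\label{eq:rem}
\sum_j|P_D\nabla^D(QV)|+\sum_{j\notin I}|QV|\le C^k\eta\|Q\|.
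\end{equation}

Pair \eqref{eq:split} with $\Theta$. The left-hand side gives zero. So does
the term $\Delta^mU=\Delta^k(\psi_k*(\chi w))$. Since $P_0=\Delta^DP_D$,
Lemma~\ref{lem:mu} and \eqref{eq:rem} yield
$\sum_I\Theta^2\le C^k\eta\|\Theta\|$. By \eqref{eq:Q},
\begin{equation}\label{eq:Theta}
\|\Theta\|\le C^k\eta.
\end{equation}

We have $Y\le M^2$, and \eqref{eq:G1} gives $G^*\le C^kM^5G(s)$. For
$m\ge1$,
\[
h^{-m}\|Q_s\|\le\frac{(2M)^{m-1}}{(m-1)!}\le\Bigl(\frac{2eM}k\Bigr)^k.
\]
Interpreting $\|Q_s\|$ as $1$ when $m=0$, we obtain
\begin{equation}\label{eq:negl}
C^kY\eta\|Q_s\|\le M^{11}\Bigl(\frac{CM}k\Bigr)^k2^{-\theta M}G(s)
\le\frac18G(s)
\end{equation}
for large $A$, uniformly in all other parameters, because $M\ge Ak$. For
$m=0$, the assertion now follows from \eqref{eq:U0}, \eqref{eq:U},
\eqref{eq:Theta} and \eqref{eq:negl}.

Let $m\ge1$. It remains to treat the quadrature term $P_0V$. Repeated
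summation by parts gives
\[
\langle F_s,P_0V\rangle
=\sum_{a=1}^DP_a(s)\,\nabla^{a-1}(Q_sV)(s-1)
+\sum_{j\ge s}P_D\nabla^D(Q_sV).
\]
The value $\nabla^iQ_s(s-1)$ is $1$ for $i=m-1$ and $0$ otherwise. Thus the
terms with $a<m$ vanish, while for $a\ge m$,
\[
|\nabla^{a-1}(Q_sV)(s-1)|=\binom{a-1}{m-1}|\Delta^{a-m}V(s-a)|.
\]
If $P_a(s)\ne0$, then $s-a\in I$, and \eqref{eq:G2} gives
$G(s-a)\le2^aG(s)$. By \eqref{eq:P} and \eqref{eq:V}, the first sum is
therefore bounded by
\[
2G(s)\sum_{a\ge1}(4C_1\theta)^a\le\tfrac14G(s).
\]
Finally, $\langle F_s,\Delta^mU\rangle=U(s)$ and $\sum_I\mu\le2Y$. Pairing
\eqref{eq:split} with $F_s$ and using \eqref{eq:U} and
\eqref{eq:rem}--\eqref{eq:negl}, we conclude that
\[
|\langle F_s,\mathcal R_Iw\rangle|
\le\Bigl(\frac CA+\frac14+\frac18\Bigr)G(s)\le\frac12G(s)
\]
when $A$ is large enough.
\end{proof}

From now on, $\theta$ and $A$ are fixed absolute constants.

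\begin{theorem}\label{thm:upper}
Let $3\le k\le n$. There is a sampling operator $L_{n,k}$ that uses at most
\[
C\Bigl(\sqrt n+k\log^2\frac{en}k\Bigr)
\]
of the nodes $-1+2j/n$, preserves $m$-monotonicity on $[-1,1]$ for
$0\le m\le k$, fixes $e_0$ and $e_1$, and satisfies
\begin{equation}\label{eq:moment}
(L_{n,k}e_2)(x)=x^2+\frac{2(1-x^2)}{n+1}.
\end{equation}
\end{theorem}

\begin{proof}
If $n<4A^3k\ell$, take $L_{n,k}=T_n$. Otherwise, define
\[
(L_{n,k}f)(x):=\sum_{j=0}^nF(j)\Phi_j(x),\qquad
\Phi_j(x):=w_x(j)+\sum_I(\mathcal R_Iw_x)(j),
\]
where $I$ runs over the blocks. The functions $\Phi_j$ are smooth. Each
$\mathcal R_Iw_x$ is orthogonal to $\Pi_{k-1}$, so $L_{n,k}=T_n$ on $\Pi_2$.
By \eqref{eq:T}, this proves the moment identities.

On an inner cell, $\sum_i\chi_i=1$. Hence
\begin{equation}\label{eq:Phi}
\Phi_j(x)=\mu(j)\sum_{I\ni j}(V-\Theta)(j),
\end{equation}
where $V$ and $\Theta$ belong to $I$ and $w_x$. Thus $\Phi_j$ vanishes
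identically when $\mu(j)=0$. At most $Ck\ell$ indices lie outside the cells,
so Lemma~\ref{lem:mu} gives the number of nodes.

Let $|x|<1$. We apply Proposition~\ref{prop:local} with $m=0$, where
$G=w_x$. Each of the two summands in \eqref{eq:Phi} is at least
$(\chi(j)-\frac12)w_x(j)$, so $\Phi_j(x)\ge0$ on the inner cells. On the
outer cells, $\mu=1$ and $\Phi_j(x)\ge\frac12w_x(j)$. Elsewhere,
$\Phi_j(x)=w_x(j)$. Therefore $L_{n,k}$ is positive.

Let $1\le m\le k$. On a block $I$, the sequence $F$ differs from
$\sum_{s\in I}\nabla^mF(s)F_s$ by a polynomial of degree less than $m$.
Since $\mathcal R_I$ does not depend on $x$, \eqref{eq:Tder} gives
\[
(L_{n,k}f)^{(m)}(x)=\sum_{s=m}^n\Bigl[G_{m,x}(s)
+\sum_{I\ni s}\langle F_s,\mathcal R_I\partial_x^mw_x\rangle\Bigr]
\nabla^mF(s).
\]
Each $s$ lies in at most two blocks, so every bracket is nonnegative by
Proposition~\ref{prop:local}. If $f$ is $m$-monotone, then
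$\nabla^mF\ge0$, and hence $(L_{n,k}f)^{(m)}(x)\ge0$. The endpoints follow
by continuity.
\end{proof}

\section{The optimal order of approximation}\label{s7}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $k\ge3$,
\[
c\left(\frac1{N^2}+\frac1N e^{-C\sqrt{N/k}}\right)
\le E_{N,k}\le
C\left(\frac1{N^2}+\frac1N e^{-c\sqrt{N/k}}\right).
\]
The upper bound is attained by operators that fix linear functions.
\end{theorem}

\begin{proof}
The lower bound combines Proposition~\ref{prop:basic} and
Theorem~\ref{thm:lower}.

Let $C_2$ be the constant in Theorem~\ref{thm:upper}, and put
\[
n:=\Bigl\lfloor\min\Bigl\{\frac{N^2}{4C_2^2},\;
k\,e^{\sqrt{N/(2C_2k)}-1}\Bigr\}\Bigr\rfloor.
\]
If $n<k$, then $N/k$ is bounded by an absolute constant, and the Bernstein
operator $B_{N-1}$, whose error is $1/(N-1)$, suffices. If $n\ge k$, then
$L_{n,k}\in\mathcal L_{N,k}$ and
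\[
E_{N,k}\le\frac2{n+1}\le\frac{8C_2^2}{N^2}
+\frac{2e}N\cdot\frac Nk\,e^{-\sqrt{N/(2C_2k)}}.
\]
The factor $N/k$ is absorbed by halving the exponent.
\end{proof}

\begin{cor}
Let $k\ge3$, where $k$ may depend on $N$ in (ii) and (iii).
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $k\le cN/\log^2N$, then $E_{N,k}$ has exact order $N^{-2}$.
\item $E_{N,k}=O(N^{-1-\delta})$ for some $\delta>0$ if and only if
$k=O(N/\log^2N)$.
\item $E_{N,k}=o(N^{-1})$ if and only if $k=o(N)$.
\item For $0<\varepsilon\le c/k$, the least $N$ with
$E_{N,k}\le\varepsilon$ lies between two absolute multiples of
\[
\varepsilon^{-1/2}+k\log^2\frac1{k\varepsilon}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Assertions (i)--(iii) are read off from Theorem~\ref{thm:main}. For the upper
bound in (iv), apply Theorem~\ref{thm:upper} with
$n=\lceil2/\varepsilon\rceil$. Conversely, if $E_{N,k}\le\varepsilon$, then
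$\varepsilon\ge cN^{-2}$. Since $k/N\ge e^{-2\sqrt{N/k}}$, we also have
$k\varepsilon\ge ce^{-C\sqrt{N/k}}$. These two inequalities give the lower
bound.
\end{proof}

\begin{remark}
The operators $L_{n,k}$ also satisfy a pointwise estimate that is uniform in
$k$. By \eqref{eq:moment} and the standard bound for positive operators
fixing linear functions (see \cite[Lemma~2.2]{KLPS}),
\[
|(L_{n,k}f)(x)-f(x)|\le C\,\omega_2\Bigl(f,\sqrt{\frac{1-x^2}n}\Bigr),
\qquad f\in C[-1,1],
\]
where $\omega_2$ is the second modulus of smoothness. Thus $N$ samples give
the DeVore--Gopengauz bound $C\omega_2(f,\sqrt{1-x^2}/N)$ with an absolute
constant, while all orders of convexity up to $cN/\log^2N$ are preserved on
$[-1,1]$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} A.-M. Acu, I. Ra\c sa, Neural network operators, shape
properties, iteration and associated Markov chains, arXiv:2611.36527 (2026).

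\bibitem{A} N.I. Akhiezer, The Classical Moment Problem and Some Related
Questions in Analysis, Oliver and Boyd, Edinburgh, 1965.

\bibitem{BD} H. Berens, R. DeVore, A characterization of Bernstein
polynomials, in: Approximation Theory III, Academic Press, New York, 1980,
213--219.

\bibitem{BQ} J. Bustamante, J.M. Quesada, On an extremal relation of
Bernstein operators, J. Approx. Theory 141 (2006), 214--215.

\bibitem{CE} P. Cardaliaguet, G. Euvrard, Approximation of a function and
its derivative with a neural network, Neural Networks 5 (1992), 207--220.

\bibitem{CS} D. Costarelli, R. Spigler, Approximation results for neural
network operators activated by sigmoidal functions, Neural Networks 44
(2013), 101--106.

\bibitem{CGGKZ} C. Cottin, I. Gavrea, H.H. Gonska, D.P. Kacs\'o, D.-X. Zhou,
Global smoothness preservation and the variation-diminishing property,
J. Inequal. Appl. 4 (1999), 91--114.

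\bibitem{GGK} I. Gavrea, H.H. Gonska, D.P. Kacs\'o, A class of discretely
defined positive linear operators satisfying DeVore--Gopengauz inequalities,
Rev. Anal. Num\'er. Th\'eor. Approx. 27 (1998), 263--275.

\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential
Operators I, Springer, Berlin, 1983.

\bibitem{KLPS} K. Kopotun, D. Leviatan, A. Prymak, I.A. Shevchuk, Yet
another look at positive linear operators, $q$-monotonicity and
applications, arXiv:1602.07313 (2016).

\bibitem{K} P.P. Korovkin, Linear Operators and Approximation Theory,
Hindustan Publishing, Delhi, 1960.

\bibitem{S} S.P. Sidorov, Estimates of linear relative $n$-widths in
$L^p[0,1]$, Anal. Theory Appl. 28 (2012), 38--48.

\end{thebibliography}

\end{document}
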